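\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\rad}{\operatorname{rad}}
\newcommand{\fl}{\operatorname{flow}}
\newcommand{\unif}{\mathrm{u}}
\newcommand{\PP}{\mathbb{P}}

\title{Computational Analysis of the Policy Space Compression Problem:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy space compression replaces all the policies of a controlled Markov process by a few representatives, so that every state-action distribution is within exponentiated R\'enyi divergence $\sigma$ of one of them. The existing statistical analysis leaves the choice of the representatives to an optimization oracle. We determine what a polynomial-time oracle can achieve. Suppose that the process has $n$ state-action pairs and admits a compression with $K$ policies and threshold $\sigma$. We compute in polynomial time a single policy with threshold $O(\sqrt{n\sigma\ln(eK)})$. Our main result is that this geometric mean of $n$ and $\sigma$ is optimal under the planted dense subgraph conjecture. For every $b\in(0,1)$ and $\epsilon>0$, even when one policy attains the threshold $n^{b}$, no polynomial-time algorithm finds a set of policies, of any size, with threshold $n^{(1+b)/2-\epsilon}$. This holds with two actions and a known model, so additional samples do not help. The best approximation factor is therefore $n^{1/2\pm o(1)}$. Finally, we show under the Exponential Time Hypothesis alone that the optimal threshold cannot be estimated within some polynomial factor.
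\end{abstract}

\section{Introduction}

Much of the cost of reinforcement learning comes from the number of behaviors among which an agent has to choose. Policy search methods reduce this cost by using the data of one policy to evaluate others. The R\'enyi divergence between the induced distributions governs how well this works, and it appears in the regret bounds of online policy optimization \cite{papini,metelli}. It is then natural to look, before any reward is given, for a few policies whose data serve all the others.

Mutti, Del Col and Restelli \cite{mutti} formalized this task as \emph{policy space compression}. They cast it as a set cover problem, pointed to the NP-hardness of set cover, and proposed a method that finds locally optimal solutions. Molaei, Restelli, Metelli and Papini \cite{molaei} then asked how many samples are needed when the model is unknown. They assume an oracle that solves the optimization problem. They also observe that the relevant thresholds lie between $1$ and the number $n$ of state-action pairs.

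Neither work says which of these thresholds can be reached efficiently. The closest positive result is due to Amortila, Foster and Krishnamurthy \cite{amortila}. For one representative and a smoothed divergence, they use planning to reach, up to a logarithm, the coverability coefficient of \cite{xie}. That coefficient can be far above the optimal threshold. To our knowledge, neither an approximation guarantee relative to the optimal compression nor a hardness of approximation result was known.

The goal of this paper is to settle the question up to factors $n^{o(1)}$. Our answer is the law
\[
\text{threshold attainable in polynomial time}\;\approx\;\sqrt{\,n\cdot\text{optimal threshold}\,}.
\]
After stating the problem in Section~\ref{sec:problem}, we prove the upper bound, which is unconditional, in Section~\ref{sec:range} (Theorem~\ref{thm:upper}). In Section~\ref{sec:pds} we prove the main result, a matching lower bound at every polynomial scale of the optimal threshold, under the planted dense subgraph conjecture (Theorem~\ref{thm:main}). It covers both finding a compression and estimating how good the best one is. The reduction uses a random walk whose steps the agent can partly veto. On a random graph, no use of the veto keeps the walk concentrated, whereas an agent that knows a hidden dense subgraph can remain inside it. In Section~\ref{sec:eth} we obtain a polynomial gap from a worst-case assumption (Theorem~\ref{thm:eth}).

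\section{Preliminaries}

This section collects the facts about controlled Markov processes, R\'enyi divergence and computational hardness that the analysis uses.

\subsection{Controlled Markov Processes}

A \emph{controlled Markov process} (CMP) is a tuple $\mathcal M=(S,A,P,\mu,\gamma)$ with finite state and action sets, transition model $P$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. Algorithms receive it as an explicit table of rational numbers. We write $n=|S||A|$ and denote state-action pairs by $z$. A policy $\pi$ induces the distribution
\[
d_\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP_\pi\big((s_t,a_t)=z\big).
\]
The policy space is the set of all stationary stochastic policies, and $\Omega$ is the set of their distributions.

We use the following standard facts \cite[Sections 5.5 and 6.9]{puterman}. The set $\Omega$ is a polytope, and linear programming finds in polynomial time a vertex that maximizes a given linear function. The distribution of every randomized history-dependent policy also lies in $\Omega$. Each $q\in\Omega$ is induced by the policy $\pi(a|s)\propto q(s,a)$. We therefore identify policies with points of $\Omega$.

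\subsection{R\'enyi Divergence}

For nonnegative vectors $p,q$, the exponentiated $2$-R\'enyi divergence is
\[
D_2(p\|q)=\sum_z\frac{p(z)^2}{q(z)},
\]
with $0/0=0$. For distributions it equals one plus the variance of the importance weights. It is convex in $p$. We write $p(T)=\sum_{z\in T}p(z)$. For every set $T$, every stochastic matrix $W$ and all nonnegative vectors $p_1,\dots,p_j$,
\begin{align}
p(T)^2&\le D_2(p\|q)\,q(T),\label{eq:event}\\
D_2(pW\|qW)&\le D_2(p\|q),\label{eq:dpi}\\
\sum_{i}D_2(p_i\|q)\le D_2\Big(\sum_ip_i\Big\|q\Big)&\le j\sum_iD_2(p_i\|q).\label{eq:sum}
\end{align}
The first inequality in \eqref{eq:sum} follows by expanding the square, and the others follow from Cauchy--Schwarz.

\subsection{Hardness Assumptions}

Fix $0<\beta<\alpha<1$ and let $m=\lfloor\sqrt N\rfloor$. In the \emph{null case}, $G$ is an Erd\H{o}s--R\'enyi graph on $[N]$ with edge probability $N^{\alpha-1}$. In the \emph{planted case}, a uniformly random set $Z$ of $m$ vertices is drawn first, and the edge probability inside $Z$ is raised to $m^{\beta-1}$.

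\begin{conjecture}[Planted dense subgraph]\label{conj}
For all constants $0<\beta<\alpha<1$, no randomized polynomial-time test distinguishes the two cases with both error probabilities tending to zero.
\end{conjecture}

This is the log-density threshold of Bhaskara et al.\ \cite{bhaskara}, in the form with a random planted graph used in \cite{charikar}. See \cite{chlamtac} for variants. Dhawan, Mao and Wein \cite{dhawan} prove that polynomial tests of degree $N^{o(1)}$ fail at these parameters, in the version where vertices join $Z$ independently.

The \emph{Exponential Time Hypothesis} (ETH) implies that 3SAT formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ \cite{ipz}. We combine it with Label Cover. An instance of that problem is a bipartite graph $(U,V,E)$, two alphabets $\Sigma_U,\Sigma_V$, and a map $\psi_e:\Sigma_U\to\Sigma_V$ for each edge. Its value is the largest fraction of edges $e=(u,v)$ on which a labeling $a$ satisfies $\psi_e(a_u)=a_v$.

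\begin{lemma}[Moshkovitz and Raz \cite{mr}]\label{lem:mr}
For every $\delta=\delta(N)>0$, a 3SAT formula of size $N$ reduces, in time polynomial in the size of the output, to a Label Cover instance with
\[
|E|\le N^{1+o(1)}\mathrm{poly}(1/\delta),\qquad \log|\Sigma_U|\le\mathrm{poly}(1/\delta),\qquad \log|\Sigma_V|=O(\log(1/\delta)).
\]
The value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}

The \emph{radius} of representatives $q_1,\dots,q_K\in\Omega$ and the optimal radius are
\[
\rad(q_1,\dots,q_K)=\sup_{d\in\Omega}\min_{k\in[K]}D_2(d\|q_k),
\qquad
\sigma_K^*=\inf_{q_1,\dots,q_K\in\Omega}\rad(q_1,\dots,q_K).
\]
Representatives with radius at most $\sigma$ form a compression with threshold $\sigma$ in the sense of \cite{mutti,molaei}. For $K=1$, the problem is to choose the behavior policy that minimizes the largest variance of the importance weights over all target policies.

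We study two tasks. In the \emph{search} task, a good compression is promised to exist, and the algorithm must return one. In the \emph{estimation} task, it must approximate $\sigma_K^*$. The radius of a given list need not be easy to evaluate, so the two tasks need separate lower bounds.

In both tasks the model is known. An algorithm that knows the model can simulate episodes or a generative model, so our lower bounds also apply to polynomial-time learners.

\section{Attainable Threshold Range}\label{sec:range}

We first examine how the convexity of $\Omega$ limits the benefit of having several representatives. We then give the algorithm.

\subsection{Geometry of the Problem}

A compression must cover mixtures of policies. This forces one representative to be close to most policies of any given family.

\begin{lemma}\label{lem:one}
Let $\rad(q_1,\dots,q_K)\le\sigma$, let $\lambda=32\sigma\ln(eK)$, and let $\mathbf d$ be a random element of $\Omega$. Then $\PP\big(D_2(\mathbf d\|q_k)\le\lambda\big)>1/2$ for some $k$.
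\end{lemma}

\begin{proof}
Suppose not, and draw $j=\lfloor8\ln K\rfloor+1\le8\ln(eK)$ independent copies of $\mathbf d$. For each $k$, Hoeffding's inequality shows that fewer than $j/4$ of them have divergence above $\lambda$ from $q_k$ with probability at most $e^{-j/8}<1/K$. Hence some outcome has at least $j/4$ such copies for every $k$. The average $\bar d$ of the $j$ copies lies in $\Omega$. By \eqref{eq:sum}, $D_2(\bar d\|q_k)>\lambda/(4j)\ge\sigma$ for every $k$, a contradiction.
\end{proof}

Let $M(z)=\max_{d\in\Omega}d(z)$, let $d^z$ be a maximizing vertex, and let $C=\sum_zM(z)$. This is the coverability coefficient of \cite{xie}. It can be compared with the optimal radius as follows.

\begin{lemma}\label{lem:cov}
For every $K$, we have $C^2\le128\,n\,\sigma_K^*\ln(eK)$.
\end{lemma}

\begin{proof}
Take $K$ representatives with radius $\sigma$. Apply Lemma~\ref{lem:one} to $d^z$, with $z$ drawn from $M/C$. Since $D_2(d^z\|q_k)\ge M(z)^2/q_k(z)$, for some $k$ the set $T=\{z:M(z)^2\le\lambda q_k(z)\}$ satisfies
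\[
C/2<M(T)\le\sum_z\sqrt{\lambda q_k(z)}\le\sqrt{\lambda n}.
\]
Now let $\sigma$ approach $\sigma_K^*$.
\end{proof}

\subsection{Upper Bound to the Threshold in Polynomial Time}

It remains to find a policy with radius $O(C)$. The distribution $M/C$ need not lie in $\Omega$, so we use the linear relaxation of \cite{amortila}. We solve it by Frank--Wolfe steps on a logarithmic potential, as is common in experimental design for exploration \cite{li}.

\begin{theorem}\label{thm:upper}
A deterministic polynomial-time algorithm returns a single policy $q$ such that, for all $K\ge1$,
\[
\rad(q)\le46\sqrt{n\,\sigma_K^*\ln(eK)}.
\]
\end{theorem}

\begin{proof}
Let $\bar q=\frac1n\sum_zd^z$ and $\eta=1/(2n^2)$. From now on omit the pairs with $M(z)=0$. Starting from $p=\bar q$, repeat the following steps.
\begin{enumerate}
\item Set $q=(\bar q+p)/2$ and find a vertex $d$ of $\Omega$ that maximizes $\sum_zM(z)d(z)/q(z)$.
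\item If the maximum is at most $4C$, return $q$. Otherwise replace $p$ by $(1-\eta)p+\eta d$.
\end{enumerate}
Every $d\in\Omega$ satisfies $d\le M$, so the returned policy has radius at most $4C$. Lemma~\ref{lem:cov} then gives the stated bound.

Throughout the loop, $M/(2n)\le q\le M$ and $p\le2q$. The potential $\sum_zM(z)\ln q(z)$ therefore stays in an interval of length $C\ln(2n)$. An update multiplies $q(z)$ by $1+x_z$, where $x_z=\eta(d(z)-p(z))/(2q(z))$ and $|x_z|\le\eta n\le1/2$. Since $\ln(1+x_z)\ge x_z-x_z^2$, the potential increases by at least
\[
\frac\eta2(4C-2C)-\eta^2n^2C=\frac{C}{4n^2}.
\]
So there are at most $4n^2\ln(2n)$ updates. Every iterate combines polynomially many vertices with coefficients of polynomial bit length, so the running time is polynomial.
\end{proof}

\section{Analysis using Planted Dense Subgraphs}\label{sec:pds}

In this section we show that Theorem~\ref{thm:upper} is optimal. The reduction needs many auxiliary states, so we first explain how to make their number negligible.

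\subsection{Composition of Gadgets}

A \emph{gadget} is a finite acyclic decision process with two actions, $g$ inner states including a start state, and a set $Y$ of at least two terminal states called \emph{exits}. A choice among many options is implemented by a binary tree. A \emph{strategy} is a randomized history-dependent policy of the gadget. Let $\mathcal E$ be the set of exit distributions of strategies, and define the \emph{exit radius}
\[
\rho=\min_{c\in\mathcal E}\max_{p\in\mathcal E}D_2(p\|c)\ \ge1.
\]

The CMP $\mathcal M_R$ runs the gadget $R$ times and records the exits in its state. It has one copy of the gadget for each sequence of fewer than $R$ exits, and one absorbing \emph{leaf} for each element of $Y^R$. We set
\begin{equation}\label{eq:size}
\gamma=1-\frac1{8Rg^2},\qquad\text{and note that}\qquad |Y|^R\le n\le4g|Y|^R.
\end{equation}
Let $\ell_\pi$ be the distribution of the leaf reached by $\pi$. A leaf is reached within $Rg$ steps and $\gamma^{Rg}\ge1/2$. Hence, for every set $T$ of leaves,
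\begin{equation}\label{eq:leaf}
\ell_\pi(T)/2\le d_\pi(T)\le\ell_\pi(T),
\end{equation}
where $d_\pi(T)$ sums over both actions.

\begin{lemma}\label{lem:tree}
(a) If $D_2(p\|c)\le\rho'$ for all $p\in\mathcal E$, then $D_2(\ell_\pi\|c^{\otimes R})\le(\rho')^R$ for every stationary $\pi$.
(b) In $\mathcal M_R$ we have $\sigma_1^*\le5(2\rho)^R$.
\end{lemma}

\begin{proof}
Let $\ell_i$ be the distribution of the first $i$ exits. Given these exits, the next one has a distribution in $\mathcal E$. By induction, $D_2(\ell_i\|c^{\otimes i})\le(\rho')^i$, which proves (a).

For (b), let $c$ attain $\rho$, and let $\bar v(z)$ be the largest probability with which a strategy visits the inner pair $z$. Define $q\in\Omega$ by acting independently in each copy. With probability $1/2$, follow the strategy of $c$. Otherwise, draw one of the $2g$ inner pairs uniformly and maximize the probability of visiting it. At the leaves, act uniformly. Each copy then has an exit distribution $c'\ge c/2$, so $D_2(\ell_i\|c'^{\otimes i})\le(2\rho)^i$ for every $\pi$.

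In the copy indexed by $y\in Y^i$, let $v(z|y)\le\bar v(z)$ be the conditional probability that $\pi$ visits $z$. Then $\sum_zv(z|y)\le g$ and
\[
d_\pi(y,z)\le(1-\gamma)\ell_i(y)v(z|y),\qquad q(y,z)\ge(1-\gamma)\,c'^{\otimes i}(y)\,\frac{\bar v(z)}{8g}.
\]
So each of the $R$ levels contributes at most $8g^2(1-\gamma)(2\rho)^i\le(2\rho)^R/R$ to $D_2(d_\pi\|q)$. At a leaf $y$, each action has $q$-mass at least $c'^{\otimes R}(y)/4$. The leaves therefore contribute at most $4(2\rho)^R$.
\end{proof}

\subsection{A Controlled Walk on the Graph}

Fix $\alpha\le1/100$ such that $J=1/(2\alpha)$ is an integer, and set
\begin{gather*}
\beta=\alpha-\alpha^2,\qquad \Delta=N^\alpha,\qquad \Delta'=m^\beta,\qquad\theta=\tfrac12-2\alpha,\\
r=\lceil N^{\alpha/2+\alpha^2}\rceil,\qquad \kappa=3r/\Delta,\qquad L=20\log_2N.
\end{gather*}
In particular $\Delta^J=\sqrt N$. All statements below are for large $N$, and $O(\cdot)$ hides constants independent of $N$.

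In the null case let $G_0=G$. In the planted case, obtain $G$ from a null graph $G_0$, independent of $Z$, by adding random edges inside $Z$. Let $\Gamma_0(x)$ be the neighborhood of $x$ in $G_0$. A walk is \emph{non-backtracking} if it never immediately reverses an edge.

\begin{lemma}\label{lem:typical}
With probability $1-o(1)$ the following hold, where statements about $Z$ concern only the planted case.
\begin{itemize}
\item[(G1)] All degrees of $G$ lie in $[\Delta/2,2\Delta]$, and all degrees of $G[Z]$ lie in $[\Delta'/2,2\Delta']$.
\item[(G2)] $\sum_{x\in X}|\Gamma_0(x)\cap T|\le L(|X|+|T|)$ for all vertex sets $X,T$ with $|T|\le N/\Delta$.
\item[(G3)] For every vertex $y$, we have $|\Gamma_0(y)\cap Z|=O(\log N)$, and $G_0$ has $O(\log N)$ non-backtracking walks of length $J$ from $Z$ to $y$.
\end{itemize}
\end{lemma}

\begin{proof}
(G1) follows from the Chernoff bound and $\Delta'=o(\Delta)$.

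For (G2), the number of edges of $G_0$ joining $X$ to $T$ is binomial with mean at most $|X|$. It exceeds $k=L(|X|+|T|)/2$ with probability at most $2^{-k}=N^{-10(|X|+|T|)}$. Take a union bound over the at most $N^{|X|+|T|}$ choices for each pair of sizes. The sum in (G2) counts each edge at most twice.

For (G3), a fixed graph with $e\le5J$ edges and at most $e-3$ vertices has at most $N^{-3}\Delta^{5J}=N^{-1/2}$ copies in $G_0$ in expectation. We may thus assume that $G_0$ has no such subgraph. Fix two vertices, and add non-backtracking walks of length $J$ between them one at a time, each containing a new edge. Every walk after the first adds more edges than vertices. Indeed, each new vertex meets at least two new edges, and some new edge meets an old vertex. Five walks would therefore form a forbidden subgraph. So all the walks between the two vertices use at most $4J$ edges in total, and there are at most $(4J)^J$ of them.

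Finally, condition on a graph $G_0$ with maximum degree at most $2\Delta$. The set $X_y$ of vertices joined to $y$ by a walk of length $1$ or $J$ has size at most $2^{J+1}\sqrt N$. Since $Z$ is independent of $G_0$,
\[
\PP(|X_y\cap Z|\ge k)\le\binom{|X_y|}{k}\Big(\frac mN\Big)^k\le\frac{2^{(J+1)k}}{k!}.
\]
For $k=\lceil\ln N\rceil$ this is $N^{-\omega(1)}$, and a union bound over $y$ completes the proof.
\end{proof}

We assume (G1)--(G3) in the lemmas that follow.

\paragraph{The walk.}
The agent chooses a directed edge $(X_0,X_1)$ of $G$. At stage $t=1,\dots,N$ the walk stops with probability $1/(N-t+1)$. If it does not stop, the environment proposes up to $r$ vertices, one at a time. The proposals are independent and uniform among the neighbors of $X_t$ other than $X_{t-1}$. The agent accepts or rejects each one, and must accept the last. The accepted vertex is $X_{t+1}$.

Equivalently, a strategy generates a path $X_1,\dots,X_N$, which is stopped at an independent uniform time. The stopping vertex has distribution
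\[
\nu(x)=\frac1N\sum_{t=1}^N\PP(X_t=x).
\]
A union bound over the proposals shows that, for every strategy and every neighbor $y$ of $X_t$,
\begin{equation}\label{eq:step}
\PP(X_{t+1}=y\mid X_0,\dots,X_t)\le\kappa.
\end{equation}

\paragraph{The output.}
Let $Q$ be the transition matrix of the simple random walk on $G$, let $\varpi$ be the distribution proportional to the degrees, and let $\unif$ be uniform on $[N]$. Then $\varpi Q=\varpi$ and $\unif/4\le\varpi\le4\unif$. After the walk stops, the environment moves once more according to the stochastic matrix
\[
W=\frac12\mathbf 1\varpi+\frac14\sum_{i\ge0}2^{-i}Q^i=\frac12\mathbf 1\varpi+\frac14\Big(I-\frac Q2\Big)^{-1},
\]
which is computable in polynomial time. The \emph{output vertex} thus has distribution $\nu W$. This last move will allow one strategy to cover the surroundings of $Z$ as well as $Z$ itself. We have $\varpi W=\varpi$ and, entrywise,
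\begin{equation}\label{eq:W}
W\ge I/4,\qquad W\ge\tfrac18\mathbf 1\unif,\qquad Q^jW\le2^jW.
\end{equation}
By \eqref{eq:dpi}, every nonnegative vector $f$ also satisfies
\begin{equation}\label{eq:Wu}
D_2(fW\|\unif)\le4D_2(fW\|\varpi)\le4D_2(f\|\varpi)\le16D_2(f\|\unif).
\end{equation}

\subsection{Radius without a Planted Subgraph}

We track the largest mass that a set of each size can carry, in the manner of Lov\'asz and Simonovits \cite{ls}. The aim is a bound close to the square root of the density of the set, like the one obtained for random selection protocols in \cite{ggl}. For a nonnegative vector $f$ on $[N]$, define
\[
\|f\|_*=\max_{T\ne\emptyset}\frac{f(T)}{(|T|/N)^\theta},
\qquad
\fl_f(T)=\sum_xf(x)\min\{1,\kappa|\Gamma_0(x)\cap T|\}.
\]
By \eqref{eq:step}, $\fl_f(T)$ bounds the part of $f$ that one step along $G_0$ can move into $T$.

\begin{lemma}\label{lem:spread}
Let $f,f'$ be nonnegative vectors, with $f$ of total mass at most one.
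\begin{itemize}
\item[(a)] $D_2(f\|\unif)=O(N^{4\alpha})\,\|f\|_*^2$.
\item[(b)] If $|T|\le N/\Delta$, then $\fl_f(T)\le\frac12\|f\|_*(|T|/N)^\theta$.
\item[(c)] If $f(T)\le1/N+f'(T)+\fl_f(T)$ for all $T$, then $\|f\|_*\le\max\{N^{\alpha/2},4\|f'\|_*\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The $i$-th largest entry of $f$ is at most $\|f\|_*N^{-\theta}i^{\theta-1}$. Hence
\[
N\sum_xf(x)^2\le\|f\|_*^2\,N^{4\alpha}\sum_{i\ge1}i^{-1-4\alpha}.
\]

(b) Let $X$ be the set of vertices with more than $2L^2$ neighbors in $T$, in the graph $G_0$. By (G2), $2L^2|X|\le L(|X|+|T|)$, so $|X|\le|T|/L$. At most $2\Delta|T|$ other vertices have a neighbor in $T$, and each has weight at most $2L^2\kappa$ in the flow. Therefore
\[
\fl_f(T)\le\|f\|_*(|T|/N)^\theta\big(L^{-\theta}+2L^2\kappa(2\Delta)^\theta\big).
\]
The last factor tends to zero, because $\kappa\Delta^\theta=O(N^{-\alpha^2})$.

(c) Suppose that $\|f\|_*>N^{\alpha/2}$. Sets with more than $N/\Delta$ elements give a ratio of at most $\Delta^\theta\le N^{\alpha/2}$, so the maximum defining $\|f\|_*$ is attained by a set to which (b) applies. This gives $\|f\|_*\le1+\|f'\|_*+\frac12\|f\|_*$. Since $1\le\|f\|_*/4$, the claim follows.
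\end{proof}

Call $G$ \emph{flat} if $\nu(x)\le N^{-1/2+3\alpha}$ for every vertex $x$ and every strategy. Flatness can be checked in polynomial time, with one backward induction for each $x$.

\begin{lemma}\label{lem:null}
In the null case, $G$ is flat and every strategy satisfies $D_2(\nu W\|\unif)=O(N^{5\alpha})$.
\end{lemma}

\begin{proof}
Separating the first stage from the others gives $\nu(T)\le1/N+\fl_\nu(T)$. By Lemma~\ref{lem:spread}(c), $\|\nu\|_*\le N^{\alpha/2}$. Singletons then give $\nu(x)\le N^{\alpha/2-\theta}\le N^{-1/2+3\alpha}$. The divergence bound follows from Lemma~\ref{lem:spread}(a) and \eqref{eq:Wu}.
\end{proof}

\subsection{Radius with a Planted Subgraph}

The \emph{informed strategy} starts from a uniformly random directed edge of $G[Z]$ and accepts the first proposal that lies in $Z$. Let $\nu^\circ$ be the distribution of its stopping vertex.

\begin{lemma}\label{lem:informed}
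For all $x\in Z$ we have $\nu^\circ(x)\ge1/(5m)$. Consequently $(\nu^\circ W)(Z)\ge1/20$.
\end{lemma}

\begin{proof}
From a vertex of $Z$, each proposal lies in $Z$ with probability at least $\Delta'/(5\Delta)$. All $r$ proposals miss $Z$ with probability at most $\exp(-r\Delta'/(5\Delta))=\exp(-\Omega(N^{\alpha^2/2}))$. Except with probability $N^{-\omega(1)}$, the path can thus be coupled with the non-backtracking random walk on $G[Z]$.

That walk is doubly stochastic on directed edges, so it preserves the uniform distribution on them. At every stage, its position is therefore distributed in proportion to the degrees of $G[Z]$. By (G1), each vertex of $Z$ has probability at least $1/(4m)$ under this distribution, which proves the first claim. The second follows from $W\ge I/4$.
\end{proof}

For the search task we need more: the informed strategy must cover every other strategy. This is not immediate, because an agent may follow $Z$ for a while and then leave it toward a small set of its choice. The next lemma shows that such departures are too rare to matter, since it is hard to return to $Z$.

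\begin{lemma}\label{lem:planted}
In the planted case, if $G$ is flat, every strategy satisfies $D_2(\nu W\|\nu^\circ W)=O(N^{10\alpha})$.
\end{lemma}

\begin{proof}
The \emph{age} of stage $t$ is the least $j\in\{0,\dots,t-1\}$ with $X_{t-j}\in Z$, or $\infty$ if there is none. Let
\[
\nu_j(x)=\frac1N\sum_{t=1}^N\PP(X_t=x,\ \text{stage $t$ has age }j),\qquad h=\nu-\sum_{j=0}^{J-1}\nu_j.
\]
Let $\phi$ be the total mass of $\nu_1$. Each $\nu_j$ with $j\ge1$ has mass at most $\phi$. Every step with an endpoint outside $Z$ uses an edge of $G_0$. Put $\Lambda=N^{1/4+4\alpha}$.

\emph{Pointwise bounds.} Flatness and Lemma~\ref{lem:informed} give $\nu_0\le5N^{3\alpha}\nu^\circ$. Since $Q(x,y)\ge1/(2\Delta)$ on edges, \eqref{eq:step} gives $\nu_j\le6r\,\nu_{j-1}Q$. As $r^J=O(N^{1/4+\alpha/2})$, we obtain
\begin{equation}\label{eq:near}
\nu_j\le\Lambda\,\nu^\circ Q^j\qquad(1\le j\le J).
\end{equation}
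A stage of age $J$ ends a non-backtracking walk of length $J$ in $G_0$ that starts in $Z$. By flatness, \eqref{eq:step} and (G3),
\[
\nu_J(y)\le N^{-1/2+3\alpha}\,\kappa^J\,O(\log N)\le\Lambda/N,
\]
where we used $\kappa^J=O(N^{-1/4+\alpha/2})$. Thus $\nu_J(T)\le\min\{\phi,\Lambda|T|/N\}$, and so
\begin{equation}\label{eq:source}
\|\nu_J\|_*\le\phi^{1-\theta}\Lambda^\theta.
\end{equation}

\emph{Rate of departures.} Let $H=\max\{\|h\|_*,N^{\alpha/2}\}$. A path leaves $Z$ at most once more than it enters $Z$. Hence
\[
\phi\le\frac1N+\sum_{j=1}^{J-1}\fl_{\nu_j}(Z)+\fl_h(Z).
\]
By (G3), the middle sum is $O(\kappa\log N)\,\phi\le\phi/2$. By Lemma~\ref{lem:spread}(b), the last term is at most $\frac12HN^{-\theta/2}$. Therefore
\begin{equation}\label{eq:phi}
\phi\le2HN^{-\theta/2}.
\end{equation}

\emph{Mass far from $Z$.} A stage $t\ge2$ of age greater than $J$ follows a stage of age at least $J$. Hence $h(T)\le1/N+\nu_J(T)+\fl_h(T)$ for all $T$. By Lemma~\ref{lem:spread}(c), \eqref{eq:source} and \eqref{eq:phi}, either $H=N^{\alpha/2}$ or
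\[
H\le4\|\nu_J\|_*\le8H^{1-\theta}\big(\Lambda N^{-(1-\theta)/2}\big)^\theta=8H^{1-\theta}N^{3\alpha\theta}.
\]
In both cases $H=O(N^{3\alpha})$. Then \eqref{eq:phi} gives $\phi=O(N^{-1/4+4\alpha})$.

\emph{Summing the parts.} By \eqref{eq:dpi}, $D_2(\nu_0W\|\nu^\circ W)\le5N^{3\alpha}$. For $1\le j<J$, we use \eqref{eq:W}, \eqref{eq:dpi} and \eqref{eq:near} in turn to get
\[
D_2(\nu_jW\|\nu^\circ W)\le2^jD_2(\nu_jW\|\nu^\circ Q^jW)\le2^jD_2(\nu_j\|\nu^\circ Q^j)\le2^j\Lambda\phi=O(N^{8\alpha}).
\]
Finally, $\nu^\circ W\ge\unif/8$ by \eqref{eq:W}. So \eqref{eq:Wu} and Lemma~\ref{lem:spread}(a) give
\[
D_2(hW\|\nu^\circ W)\le128\,D_2(h\|\unif)=O(N^{4\alpha}H^2)=O(N^{10\alpha}).
\]
There are $J+1=O(1)$ parts, and \eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Lower Bound to the Threshold in Polynomial Time}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
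Assume Conjecture~\ref{conj}. Fix $b\in(0,1)$ and $0<\epsilon<(1-b)/2$, and write
\[
\sigma=n^{(1+b)/2-\epsilon},\qquad K=\big\lfloor2^{n^{\epsilon/2}}\big\rfloor.
\]
Even on CMPs with two actions and $1/(1-\gamma)\le n^\epsilon$, no randomized polynomial-time algorithm solves either of the following tasks with probability $2/3$.
\begin{itemize}
\item[(i)] \emph{Search:} given a CMP with $\sigma_1^*\le n^b$, return a list of policies, of any length, with radius at most $\sigma$.
\item[(ii)] \emph{Estimation:} distinguish $\sigma_1^*\le n^b$ from $\sigma_K^*\ge\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} Choose $\alpha\le\min\{b,\epsilon\}/100$ with $1/(2\alpha)$ an integer. Choose a rational $\xi>0$ such that
\[
\xi+11\alpha\le b(1+\xi)\le\xi+12\alpha,
\]
and set $B=\lceil N^\xi\rceil$ and $R=\lceil(\xi+8)/\alpha\rceil$.

We use two gadgets with exit set $Y=[B]\times[N]$. In the first, the agent chooses $w\in[B]$, runs the walk, and exits at $(w,y)$, where $y$ is the output vertex. In the second, it also chooses a shift $\zeta\in[N]$ before the walk, and exits at $(w,y+\zeta)$, with addition modulo $N$. An inner state records these choices, the stage, the last edge, and the current proposal with its number. Thus $g\le N^{\xi+7}$.

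For either gadget, $\mathcal M_R$ can be built in polynomial time, and \eqref{eq:size} gives
\[
N^{(1+\xi)R}\le n\le N^{(1+\xi+\alpha)R},\qquad \frac1{1-\gamma}\le N^{2\alpha R}\le n^\epsilon.
\]
By Lemma~\ref{lem:tree}(b),
\begin{equation}\label{eq:promise}
\rho=O(BN^{10\alpha})\quad\Longrightarrow\quad\sigma_1^*\le N^{(\xi+11\alpha)R}\le n^b.
\end{equation}
We also have $n^{(1+b)/2}\le B^RN^{(1/2+7\alpha)R}$ and $n^{\epsilon/2}\ge N^{50\alpha R}$. Hence
\begin{equation}\label{eq:lambda}
\lambda:=32\sigma\ln(eK)\le64\,n^{(1+b)/2-\epsilon/2}\le B^RN^{(1/2-8\alpha)R}.
\end{equation}

We show that an algorithm for either task yields a test that contradicts Conjecture~\ref{conj}. If some degree of $G$ is outside $[\Delta/2,2\Delta]$, the test answers arbitrarily. By Lemma~\ref{lem:typical}, it suffices to be correct when (G1)--(G3) hold.

Let $\unif_Y$ be uniform on $Y$. Conditioning on the initial choices and using convexity and Lemma~\ref{lem:null}, we find that in the null case both gadgets satisfy
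\begin{equation}\label{eq:nullexit}
D_2(p\|\unif_Y)=O(BN^{5\alpha})\qquad\text{for all }p\in\mathcal E.
\end{equation}
Below we write a leaf as $(w,y)$ with $w\in[B]^R$ and $y\in[N]^R$.

\emph{Proof of (i).} Use the first gadget. The test proceeds as follows.
\begin{enumerate}
\item If $G$ is not flat, answer ``planted''.
\item Run the algorithm $N$ times on $\mathcal M_R$, stopping each run at its polynomial time bound.
\item For each returned policy $q$ and each $w\in[B]^R$, let $T_{q,w}$ consist of the $\lceil N^{(1-7\alpha)R}\rceil$ tuples $y$ with the largest mass $q(w,y)$. Compute the largest probability with which a policy reaches $\{w\}\times T_{q,w}$.
\item Answer ``planted'' if one of these probabilities is at least $20^{-R}/2$, and ``null'' otherwise.
\end{enumerate}
All steps take polynomial time.

In the null case $G$ is flat by Lemma~\ref{lem:null}. By \eqref{eq:nullexit}, Lemma~\ref{lem:tree}(a) and \eqref{eq:event}, every policy $\pi$ satisfies
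\[
\ell_\pi(\{w\}\times T_{q,w})^2\le O(B^RN^{5\alpha R})\,\frac{|T_{q,w}|}{(BN)^R}=O(N^{-2\alpha R}).
\]
The test therefore answers ``null'', whatever the algorithm returns.

In the planted case we may assume that $G$ is flat, since otherwise Step 1 is correct. Consider the strategy that chooses its element of $[B]$ uniformly and then follows the informed strategy. By Lemma~\ref{lem:planted} and convexity, it shows that $\rho=O(BN^{10\alpha})$. The promise thus holds by \eqref{eq:promise}. With probability $1-o(1)$, some run returns a list of radius at most $\sigma$. This list has polynomial length, and so has at most $K$ elements.

For $w\in[B]^R$, let $\pi_w$ choose $w_i$ at level $i$ and then follow the informed strategy, independently at each level. By Lemma~\ref{lem:informed}, it reaches $\{w\}\times Z^R$ with probability at least $20^{-R}$. By Lemma~\ref{lem:one}, some $q$ in the list has $D_2(d_{\pi_w}\|q)\le\lambda$ for more than half of the $w$. By Markov's inequality, at least half of the $w$ have $\sum_yq(w,y)\le2B^{-R}$. Fix a $w$ with both properties.

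Every $y\notin T_{q,w}$ has $q(w,y)\le2B^{-R}N^{-(1-7\alpha)R}$. The set $F=\{w\}\times(Z^R\setminus T_{q,w})$ has at most $N^{R/2}$ elements. Hence, by \eqref{eq:leaf}, \eqref{eq:event} and \eqref{eq:lambda},
\[
\ell_{\pi_w}(F)^2\le4\lambda\,q(F)\le8\lambda B^{-R}N^{-(1/2-7\alpha)R}\le8N^{-\alpha R}.
\]
So $\pi_w$ reaches $\{w\}\times T_{q,w}$ with probability at least $20^{-R}-o(1)$, and the test answers ``planted''.

\emph{Proof of (ii).} Use the second gadget. A strategy that makes its two initial choices uniformly and independently of the walk has exit distribution $\unif_Y$. In the null case, \eqref{eq:nullexit} and \eqref{eq:promise} therefore give $\sigma_1^*\le n^b$.

In the planted case, suppose that some $K$ representatives have radius at most $\sigma$. Draw $(w,\zeta)$ uniformly from $[B]^R\times[N]^R$. Let $\pi_{w,\zeta}$ make these choices and follow the informed strategy at every level. It reaches $F_{w,\zeta}=\{w\}\times(Z^R+\zeta)$ with probability at least $20^{-R}$. For every representative $q$, the expectation of $q(F_{w,\zeta})$ is at most $B^{-R}N^{-R/2}$.

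By Lemma~\ref{lem:one} and Markov's inequality, there are a representative $q$ and a pair $(w,\zeta)$ with $D_2(d_{\pi_{w,\zeta}}\|q)\le\lambda$ and $q(F_{w,\zeta})\le2B^{-R}N^{-R/2}$. Then \eqref{eq:leaf}, \eqref{eq:event} and \eqref{eq:lambda} give
\[
20^{-2R}\le4\lambda\,q(F_{w,\zeta})\le8N^{-8\alpha R},
\]
which is false for large $N$. Hence $\sigma_K^*\ge\sigma$. A majority vote over $N$ runs of an algorithm for (ii) is the required test.
\end{proof}

\begin{corollary}
A single policy with radius $O(\sqrt n)\,\sigma_1^*$ can be computed in polynomial time. Under Conjecture~\ref{conj}, for every $\epsilon\in(0,1/2)$, no polynomial-time algorithm attains radius $n^{1/2-\epsilon}\sigma_1^*$, even if it may return any number of policies.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper} and $\sigma_1^*\ge1$. For the second, such an algorithm would attain radius $n^{1/2}$ whenever $\sigma_1^*\le n^\epsilon$. This contradicts Theorem~\ref{thm:main}(i), applied with $b=\epsilon$ and with $\epsilon/2$ in place of $\epsilon$.
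\end{proof}

\section{Analysis using the Exponential Time Hypothesis}\label{sec:eth}

Conjecture~\ref{conj} is an average-case assumption. In this section we show that a polynomial gap for the estimation task already follows from a worst-case one. We use a gadget whose divergence measures the collision value of a Label Cover instance, a quantity studied in \cite{ds}. The large alphabet $\Sigma_U$ is harmless here, because it enters the size of $\mathcal M_R$ once, while the gap is raised to the power $R$.

\begin{theorem}\label{thm:eth}
There is a constant $c_0>0$ such that, under ETH, no deterministic polynomial-time algorithm, given a CMP with two actions and a number $\sigma$, distinguishes $\sigma_1^*\le\sigma$ from $\sigma_K^*\ge n^{c_0}\sigma$, where $K=\lfloor2^{n^{c_0}}\rfloor$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:mr} with $\delta=N^{-c_1}$, for a constant $c_1>0$ small enough that $|\Sigma_U|\le2^{\sqrt N}$. Then $|E|$ and $k=|\Sigma_V|$ are polynomial in $N$. Identify $\Sigma_V$ with the integers modulo $k$, and let $\omega$ be the distribution of the endpoint in $V$ of a uniform edge.

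In the gadget, the agent first chooses a shift $\zeta\in\Sigma_V$. The environment reveals the endpoint $u\in U$ of a uniform edge, and the agent chooses $a\in\Sigma_U$. The environment then draws a uniform edge $e=(u,v)$ at $u$, and the exit is $(v,\psi_e(a)+\zeta)$. Thus $g\le2^{O(\sqrt N)}$. With $R=\lceil\sqrt N\rceil$, the CMP $\mathcal M_R$ has $2^R\le n\le2^{O(\sqrt N\log N)}$ and can be built in time $2^{O(\sqrt N\log N)}$. Set $\sigma=5(2k\delta)^R$.

Suppose that the formula is unsatisfiable. A uniform independent shift gives the exit distribution $c(v,j)=\omega(v)/k$. A deterministic strategy consists of a shift and a labeling of $U$. Its exit distribution $p$ satisfies
\[
D_2(p\|c)=k\sum_v\omega(v)\sum_jp(j|v)^2\le k\sum_v\omega(v)\max_jp(j|v)\le k\delta.
\]
The last step holds because the sum is the fraction of edges satisfied when each $v$ receives its most frequent projected label. By convexity, the same bound holds for all strategies. Lemma~\ref{lem:tree}(b) gives $\sigma_1^*\le\sigma$.

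Suppose that the formula is satisfiable. For $\zeta\in\Sigma_V^R$, let $\pi_\zeta$ use the shifts $\zeta$ and a fixed satisfying labeling. These $k^R$ policies end in pairwise disjoint sets $F_\zeta$ of leaves, and $d_{\pi_\zeta}(F_\zeta)\ge1/2$ by \eqref{eq:leaf}. Take $K$ representatives with radius $\sigma'$. By Lemma~\ref{lem:one} and Markov's inequality, some representative $q$ and some $\zeta$ satisfy $D_2(d_{\pi_\zeta}\|q)\le32\sigma'\ln(eK)$ and $q(F_\zeta)\le2k^{-R}$. Then \eqref{eq:event} gives $\sigma'\ge k^R/(256\ln(eK))$, and so
\[
\frac{\sigma_K^*}{\sigma}\ge\frac{(2\delta)^{-R}}{1280\ln(eK)}.
\]
We have $(2\delta)^{-R}=2^{\Omega(\sqrt N\log N)}\ge n^{3c_0}$ for a constant $c_0>0$, so this ratio is at least $n^{c_0}$ for large $N$. A polynomial-time algorithm would thus decide 3SAT in time $2^{O(\sqrt N\log N)}$, contradicting ETH.
\end{proof}

\section{Conclusion}

We have determined the cost of replacing the optimization oracle in policy space compression by an efficient algorithm. When a compression of polynomial size with threshold $n^b$ exists, the threshold $n^{(1+b)/2+o(1)}$ is attained in polynomial time by one policy. Under the planted dense subgraph conjecture, no polynomial-time method attains a smaller exponent, however many representatives it returns. Guarantees that rely on an exact oracle thus describe compressions that can be out of reach by a factor close to $\sqrt n$, even after the model has been learned exactly.

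The exact exponent rests on an average-case conjecture. Under ETH we obtain only some positive exponent, and only for estimation. Our hard instances also have an effective horizon that grows, although as an arbitrarily small power of $n$ in Theorem~\ref{thm:main}. It remains open to derive the exponent $1/2$ from a worst-case assumption, and to find the optimal exponent for a fixed discount factor.

\begin{thebibliography}{99}

\bibitem{amortila} P.~Amortila, D.~J. Foster, and A.~Krishnamurthy. Scalable online exploration via coverability. \emph{ICML}, 2024. arXiv:2403.06571.

\bibitem{bhaskara} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.

\bibitem{charikar} M.~Charikar, Y.~Naamad, and A.~Wirth. On approximating target set selection. \emph{APPROX/RANDOM}, 2016.

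\bibitem{chlamtac} E.~Chlamt\'a\v{c}, M.~Dinitz, and Y.~Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. \emph{SODA}, 2017. arXiv:1611.07866.

\bibitem{dhawan} A.~Dhawan, C.~Mao, and A.~S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

\bibitem{ds} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.

\bibitem{ggl} O.~Goldreich, S.~Goldwasser, and N.~Linial. Fault-tolerant computation in the full information model. \emph{SIAM Journal on Computing}, 27(2), 1998.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem{li} G.~Li, Y.~Yan, Y.~Chen, and J.~Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.

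\bibitem{ls} L.~Lov\'asz and M.~Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. \emph{FOCS}, 1990.

\bibitem{metelli} A.~M. Metelli, M.~Papini, P.~D'Oro, and M.~Restelli. Policy optimization as online learning with mediator feedback. \emph{AAAI}, 2021.

\bibitem{molaei} M.~Molaei, M.~Restelli, A.~M. Metelli, and M.~Papini. Statistical analysis of policy space compression problem. arXiv:2411.09900, 2024.

\bibitem{mr} D.~Moshkovitz and R.~Raz. Two-query PCP with subconstant error. \emph{Journal of the ACM}, 57(5), 2010.

\bibitem{mutti} M.~Mutti, S.~Del Col, and M.~Restelli. Reward-free policy space compression for reinforcement learning. \emph{AISTATS}, 2022. arXiv:2202.11079.

\bibitem{papini} M.~Papini, A.~M. Metelli, L.~Lupo, and M.~Restelli. Optimistic policy optimization via multiple importance sampling. \emph{ICML}, 2019.

\bibitem{puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

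\bibitem{xie} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

\end{thebibliography}

\end{document}
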